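\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Est}{\mathfrak{M}}
\newcommand{\Cr}{\mathbb{C}^{\mathsf{r}}}
\newcommand{\Crc}{\mathbb{C}^{\mathsf{r},\mathsf{c}}}
\newcommand{\Perm}{\mathsf{Perm}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\flo}{\underline{f}}
\newcommand{\fup}{\overline{f}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LR}{\mathsf{L}}

\begin{document}

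\begin{center}
{\bf\LARGE A Square-Root Law for Ranking the Rows of\\[4pt] Isotonic Matrices with Partially Ordered Columns}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
How well the rows of a noisy isotonic matrix can be ranked depends on what is known about the order of its columns. Minimax rates are available when this order is completely known and when there is none. We prove a lower bound for every partial order on the columns, in both the Frobenius and the max-row-norm metric. We then give one polynomial-time ranking that attains both bounds up to logarithmic factors, for all dimensions and sample sizes. Apart from a parametric term, the ranking risk is always the geometric mean of the parametric rate and the risk of isotonic regression with the ranking revealed. In particular, the exponent $3/4$ conjectured by Mao, Pananjady and Wainwright, which is known to be wrong for a total order, is correct for a two-dimensional order. Their two max-row-norm upper bounds are also sharp, logarithms included: one among all estimators, and the other among all estimators that use their partition of the columns.
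\end{abstract}

\section{Introduction}

Permutation-based models describe the performance of $n$ workers on $d$ questions by a matrix that becomes monotone once the workers are listed in order of ability~\cite{SBW21,FMR19}. The accuracy with which this order can be recovered from $N$ noisy entries depends on what is known about the questions. Mao, Pananjady and Wainwright~\cite{MPW20} exposed this dependence by comparing two cases in the max-row-norm metric, for $N\le nd$. When the order of difficulty is hidden, they showed that the minimax rate is $(n/N)^{1/2}$ up to a logarithmic factor. When it is given, they reached $(n/N)^{3/4}$ by comparing partial row sums. They gave a matching lower bound for a class of local procedures, and conjectured that it holds for all estimators.

Knowledge of difficulty usually lies between these extremes. Questions may be graded into a few tiers, or they may become harder with each of several features, with no known way of trading one feature against another. Such knowledge is a partial order on the columns. We determine, for every partial order, how far it allows the ranking error to be reduced.

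\paragraph{Related work}
The closest results are two theorems of Pilliat, Carpentier and Verzelen. Building on work of Liu and Moitra~\cite{LM20}, they found the minimax ranking risk for totally ordered columns~\cite{PCV23}. The max-row-norm exponent is then $5/6$, so the conjecture above is false as stated. With a different algorithm, they later found the Frobenius ranking risk for unrelated columns~\cite{PCV24}, which is the monotone seriation model of Flammarion et al.~\cite{FMR19}. Both rates are attained in polynomial time; see~\cite{CV25} for a survey and~\cite{GCV24} for the related problem of recovering level sets. Multivariate orders have been studied for estimation, both without latent permutations~\cite{CGS18,HWCS19} and with them~\cite{PS22}. We know of no earlier ranking rate for a column order other than a chain or an antichain.

\paragraph{Contributions}
Let $\Est_k(P)$ be the minimax mean squared error for estimating $k$ correctly ordered rows when the columns obey the partial order $P$. We prove that, up to logarithmic factors that do not depend on $P$, the minimax ranking risks are
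\[
\frac nN+\sqrt{\frac nN\,\Est_n(P)}\quad\text{(Frobenius)}
\qquad\text{and}\qquad
\sqrt{\frac nN\,\Est_1(P)}\quad\text{(max-row-norm)}.
\]
At constant noise level, the rates of~\cite{PCV23,PCV24} are the two extreme cases of this law. For the lower bound, the obstacle is that a general order has no geometry from which to build hard instances. We obtain them from the minimum cut of a flow problem. When the flow is large, it yields narrow confidence bands, which are what the algorithm needs. When it is small, the cut can be turned into a prior that defeats every ranking. Our upper bound requires only that the noise have finite variance.

Several ingredients are borrowed. The prior, once its support has been found, is a sparse mixture of the kind used in~\cite{IS03,MPW20,PCV23,PCV24}. Recursive trisection, confidence envelopes that select columns, and spectral weights come from~\cite{LM20,PCV23,PCV24}, as does the observation that a matrix with monotone columns has small stable rank. The flow problem is a capacitated version of Fulkerson's proof of Dilworth's theorem~\cite{Ful56}. We also use the isolation argument of Valiant and Vazirani~\cite{VV86}, medians of means~\cite{NY83}, and a noisy power method in the spirit of~\cite{HP14}.

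\paragraph{Organization}
Section~\ref{sec:setup} defines the problem. Section~\ref{sec:main} states the lower bounds, works out examples and describes the algorithm. Section~\ref{sec:disc} discusses what remains open, and Appendix~\ref{sec:proofs} contains the proofs.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $M_i$ for row $i$ of a matrix $M$. Inequalities, maxima and absolute values of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants whose values may vary. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. We put $\Lambda=\log(ndN)$, and write $a\approx b$ if both $a/b$ and $b/a$ are at most $C\Lambda^C$.

\section{Background and problem setup}\label{sec:setup}

\subsection{Matrix models}
Let $P=([d],\preceq)$ be a known partial order. We give $[k]\times P$ the product order, in which $(i,x)\preceq(j,y)$ if $i\le j$ and $x\preceq y$. A function on a partially ordered set is \emph{isotonic} if it preserves the order. Let $\mathbb{C}_k(P)$ be the set of matrices in $[0,1]^{k\times d}$ that are isotonic on $[k]\times P$. We study two classes:
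\begin{itemize}
\item $\Cr(P)$ consists of all row permutations of matrices in $\mathbb{C}_n(P)$.
\item $\Crc(P)$ consists of the matrices in $\Cr(P)$ in which any two columns are comparable entrywise. Here a total order of difficulty exists, and $P$ is the part of it that is known.
\end{itemize}
When $P$ is a chain, both classes equal the class $\Cr_{\Perm}$ of~\cite{MPW20}. When $P$ is an antichain, $\Crc(P)$ is their class $\Crc_{\Perm}$, and $\Cr(P)$ is the class of~\cite{PCV24}.

\subsection{Observation models}
We use the Poisson sampling model of~\cite{MPW20}, and assume throughout that $N\ge n\ge2$. Independently for each entry of $M^*$, we receive a Poisson number of observations $y=M^*_{ij}+z$. The mean of this number is $1/\sigma^2$, where
\[
\sigma^2=nd/N\le d .
\]
The lower bounds are proved for standard Gaussian noise and for Bernoulli observations. The upper bounds allow any independent centered noise of variance at most one, whose law may depend on the entry.

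\subsection{Error metrics}
A ranking is a permutation $\pihat$ of $[n]$, with $\pihat(r)$ the row placed in position $r$. Let $M^*_{(1)}\le\dots\le M^*_{(n)}$ be the sorted rows. The Frobenius and max-row-norm errors of $\pihat$ are
\[
\cF(M^*,\pihat)=\frac1{nd}\sum_{r=1}^n\|M^*_{\pihat(r)}-M^*_{(r)}\|^2,
\qquad
\cR(M^*,\pihat)=\frac1d\max_{r\in[n]}\|M^*_{\pihat(r)}-M^*_{(r)}\|^2 .
\]
These are the two approximation errors of a row permutation analyzed in~\cite{MPW20}. For $k\in\{1,n\}$, we compare them with the regression risk
\[
\Est_k(P)=\inf_{\widehat M}\sup_{M\in\mathbb{C}_k(P)}\frac1{kd}\,\EE\|\widehat M-M\|_F^2 ,
\]
computed under Gaussian or Bernoulli observations with the same sampling rate $1/\sigma^2$ per entry.

\section{Main results}\label{sec:main}

Table~\ref{tab} illustrates the results for square matrices. We first state the lower bounds and their consequences, and then describe the algorithm that matches them.

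\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
Column order & $\Est_1$ & Max-row-norm risk & $\Est_n$ & Frobenius risk\\ \hline
Chain~\cite{PCV23} & $n^{-2/3}$ & $n^{-5/6}$ & $n^{-1}$ & $n^{-1}$\\
Grid of dimension $2$ (new) & $n^{-1/2}$ & $n^{-3/4}$ & $n^{-3/4}$ & $n^{-7/8}$\\
Grid of dimension $r\ge3$ (new) & $n^{-1/r}$ & $n^{-(r+1)/(2r)}$ & $n^{-2/3}$ & $n^{-5/6}$\\
Antichain~\cite{MPW20,PCV24} & $1$ & $n^{-1/2}$ & $n^{-2/3}$ & $n^{-5/6}$\\ \hline
\end{tabular}
\caption{Minimax ranking risks over $\Cr(P)$ for $d=n$ and $N=n^2$, up to logarithmic factors.}\label{tab}
\end{table}

\subsection{Statistical limits of ranking}

Our bounds are expressed through families of sets on which an isotonic matrix can be perturbed independently.

\begin{definition}[Block system]\label{def:sys}
A $(G,m,b,L)$-system is a family of $Gm$ disjoint subsets of $[G]\times P$, called blocks, with levels $\ell(B)\in[L]$, such that:
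\begin{itemize}
\item[(i)] each copy $\{g\}\times P$ contains $m$ blocks, and each block has at least $b$ elements;
\item[(ii)] if $B\ne B'$ and $x\preceq y$ for some $x\in B$ and $y\in B'$, then $\ell(B)<\ell(B')$.
\end{itemize}
For $k\in\{1,n\}$, the value of a system is $m\min\{G\sigma^2,\,kb/L^2\}$. Let $\Psi_k$ be the largest value of a system with $G\le k$, and put $\psi_k(P)=\Psi_k/(kd)$.
\end{definition}

Each copy of $P$ stands for a group of about $k/G$ rows. A block can be raised by about $1/L$ without violating monotonicity, and the change is hard to detect while its squared norm is below $\sigma^2$. The value adds up the smaller of these two budgets over all blocks. The system with the single block $\{1\}\times P$ shows that $\Psi_k\ge\sigma^2$, and $mb\le d$ shows that $\psi_k(P)\le1$.

\begin{theorem}\label{thm:lower}
Let $P$ be any partial order, and let the observations be Gaussian or Bernoulli. There is an absolute constant $c>0$ such that every ranking $\pihat$ satisfies
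\begin{subequations}
\begin{align}
\sup_{M^*\in\Cr(P)}\EE\,\cF(M^*,\pihat)&\ge c\bigg[\frac nN+\sqrt{\frac nN\,\psi_n(P)}\bigg],\label{eq:lowF}\\
\sup_{M^*\in\Crc(P)}\EE\,\cR(M^*,\pihat)&\ge c\bigg[1\wedge\sqrt{\frac{n\log n}N\,\psi_1(P)}\bigg].\label{eq:lowR}
\end{align}
\end{subequations}
\end{theorem}

To read these bounds statistically, we use the following auxiliary fact.

\begin{proposition}\label{prop:est}
For every $P$ and $k\in\{1,n\}$, we have $\Est_k(P)\approx\psi_k(P)$.
\end{proposition}

Theorem~\ref{thm:upper} below shows that Theorem~\ref{thm:lower} is tight for every order. Together, the three statements give the square-root law.

\begin{corollary}\label{cor:law}
For every $P$, and for Gaussian or Bernoulli observations,
\[
\inf_{\pihat}\sup_{\Cr(P)}\EE\,\cF\approx\frac nN+\sqrt{\frac nN\,\Est_n(P)},
\qquad
\inf_{\pihat}\sup_{\Crc(P)}\EE\,\cR\approx\inf_{\pihat}\sup_{\Cr(P)}\EE\,\cR\approx\sqrt{\frac nN\,\Est_1(P)} .
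\]
\end{corollary}

The factor $\log n$ in~\eqref{eq:lowR} also determines how far the max-row-norm guarantees of~\cite{MPW20} can be improved.

\begin{corollary}\label{cor:mpw}
Suppose that $n\log(nd)\le N\le nd$, with Gaussian or Bernoulli observations.

\noindent(a) Every ranking satisfies $\sup_{\Crc_{\Perm}}\EE\,\cR\ge c\,(n\log n/N)^{1/2}$.

\noindent(b) Partition $[d]$ into intervals, one of which has length at least $\frac d2\sqrt{n\log(nd)/N}$. Every ranking that is invariant under permutations of the columns within these intervals satisfies $\sup_{\Cr_{\Perm}}\EE\,\cR\ge c\,(n\log n/N)^{3/4}$.
\end{corollary}

For $d\le n$, part (a) matches Theorem~3.5 of~\cite{MPW20} up to a constant. The lower bound $(n/N)^{1/2}$ in their Theorem~3.2(a), described there as sharp, is therefore short by a factor $\sqrt{\log n}$. Part (b) applies to the partition used by their Algorithm~2, and matches their Theorem~3.4 up to a constant. Thus the conjectured exponent holds, with no locality assumption, for every estimator that sees the column order only through that partition.

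We now give three examples. The calculations behind them are in Appendix~\ref{sec:examples}.

\paragraph{Example 1: tiers}
Split the columns into $\tau$ tiers of equal size, with $x\prec y$ exactly when $x$ lies in an earlier tier than $y$. For $N\le nd$, we have $\psi_1(P)\asymp 1/\tau+(n/N)^{2/3}$, and hence
\[
\inf_{\pihat}\sup_{\Crc(P)}\EE\,\cR\approx\Big(\frac{n}{\tau N}\Big)^{1/2}+\Big(\frac nN\Big)^{5/6}.
\]
Every exponent between $1/2$ and $5/6$ occurs. The exponent $3/4$ requires about $(N/n)^{1/2}$ tiers, and the full benefit of a known order requires about $(N/n)^{2/3}$.\hfill$\clubsuit$

\paragraph{Example 2: several features}
Let $P=[a]^r$ with the coordinatewise order, where $r\ge2$ is fixed, and let $d=a^r=n$ and $N=n^2$. Up to constants depending on $r$,
\[
\psi_1(P)\asymp n^{-1/r},\qquad
\psi_n(P)\asymp\begin{cases}n^{-3/4}&\text{if }r=2,\\ n^{-2/3}&\text{if }r\ge3.\end{cases}
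\]
This gives the new rows of Table~\ref{tab}. With two features, $3/4$ is the minimax exponent in the max-row-norm. With three or more, the two metrics disagree on whether the order is useful: it gives a polynomial gain in $\cR$ and no polynomial gain in $\cF$.\hfill$\clubsuit$

\paragraph{Example 3: a convex constraint that breaks the law}
Keep the rows totally ordered, but require only that each row satisfy $\sum_j|M_{i,j+1}-M_{i,j}|\le1$. Regression under a total variation bound has the same exponent $2/3$ as monotone regression~\cite{MG97}, so the law would predict the ranking exponent $5/6$. However, for $N\le nd$, every ranking has worst-case max-row-norm risk at least $c\,(n/N)^{3/4}$. Corollary~\ref{cor:law} therefore relies on the order structure, and does not extend to arbitrary convex constraints.\hfill$\clubsuit$

\subsection{Efficient algorithms}\label{sec:alg}

Assign each observation at random to one of $T=\lceil C\Lambda^7\rceil$ batches. For each batch, let $Y_{ij}$ be $T\sigma^2$ times the sum of its observations at $(i,j)$. By Poisson thinning, these variables are independent across entries and batches, with
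\[
\EE\, Y_{ij}=M^*_{ij},\qquad \operatorname{var}Y_{ij}\le\nu^2:=2T\sigma^2 .
\]
A \emph{median estimate} of a linear functional of $M^*$ is the median of its values on $2\lceil C_1\Lambda\rceil+1$ unused batches. Functionals chosen at the same time may share batches, and so may computations on disjoint sets of rows. Put $J=\lceil\log_2(ndN)\rceil$.

The first subroutine builds a confidence band for an isotonic function. It also records, in a matrix $K$, the average that certifies each upper limit.

\paragraph{Subroutine 1 (bands from flows)}
The input is a partial order $Q$, with batches of independent unbiased observations, of variance at most $s^2$, of a function $f:Q\to[0,1]$. Start with $\flo\equiv0$, $\fup\equiv1$ and $K=0\in\mathbb{R}^{Q\times Q}$. For each $h=1,\frac12,\dots,2^{-(J-1)}$, put $D=(64s/h)^2$ and perform the following steps at most $J$ times.
\begin{itemize}
\item Step 1: Let $\cA$ be the set of elements $x$ that are not retired and have $\fup(x)-\flo(x)>h/2$. Split it into the layers $\cA_a=\{x\in\cA:(a-1)h\le\flo(x)<ah\}$, for $a\in[1/h]$.
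\item Step 2: Maximize $\sum_{x,y}F(x,y)$ over matrices $F$ with entries in $[0,1/D]$ that are supported on pairs $x\preceq y$ in a common layer, and whose row sums $F_{\mathrm{out}}(x)$ and column sums $F_{\mathrm{in}}(y)$ are at most one. Put $\delta=|\cA|-\sum_{x,y}F(x,y)$. If $\delta\ge|\cA|/136$, retire all of $\cA$ and move to the next $h$.
\item Step 3: For each $x$ with $F_{\mathrm{out}}(x)\ge\frac12$, put $K^+(x,\cdot)=F(x,\cdot)/F_{\mathrm{out}}(x)$, and add $5h/64$ to a median estimate of $(K^+f)(x)$. If the result is below $\fup(x)$, make it the new $\fup(x)$ and set $K(x,\cdot)=K^+(x,\cdot)$.
\item Step 4: For each $y$ with $F_{\mathrm{in}}(y)\ge\frac12$, put $K^-(y,\cdot)=F(\cdot,y)/F_{\mathrm{in}}(y)$, and subtract $5h/64$ from a median estimate of $(K^-f)(y)$. If the result is above $\flo(y)$, make it the new $\flo(y)$. Then replace $\flo(y)$ by $\max_{x\preceq y}\flo(x)$ for all $y\in Q$.
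\end{itemize}
Return $\flo$, $\fup$, the width $\omega=\fup-\flo$, and $K$.

\medskip
The second subroutine smooths a set of rows and looks for a direction in which they vary.

\paragraph{Subroutine 2 (spectral weights)}
The input is a set $U$ of $q$ rows and a matrix $K\in\mathbb{R}^{d\times d}$. Let $H=I-\one\one^\top/q$ and $t=\lceil\log_2n\rceil$. From $2t+1$ unused batches, restricted to the rows in $U$, form $X_j=HY^{(j)}_UK^\top$. Draw $v_0\sim\mathcal{N}(0,I_q)$, set $v_j=X_{2j}X_{2j-1}^\top v_{j-1}$ for $j\in[t]$, and return $w=|K^\top X_{2t+1}^\top v_t|$.

\medskip
The main algorithm compares the rows of a set $O$ with their median, and keeps a subset $U\subseteq O$ of rows that still look close to it. To \emph{apply} a vector $w\ge0$ means the following. Compute median estimates of $\langle w,M^*_i\rangle$ for all $i\in O$, and subtract the $\lceil|O|/2\rceil$-th smallest estimate from each of them. Mark $i$ \emph{high} if the result exceeds $4\nu\|w\|$, and \emph{low} if it is below $-4\nu\|w\|$. Remove $i$ from $U$ if the result exceeds $12\nu\|w\|$ in absolute value.

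\paragraph{Algorithm 1 (ranking)}
Run Subroutine~1 on each row, with $Q=P$ and $s=\nu$, to obtain bands $\flo_i$ and $\fup_i$. Put $w_{ij}=(\fup_i\vee\fup_j)-(\flo_i\wedge\flo_j)$. Maintain an ordered partition of the rows into open and closed sets, starting from the single open set $[n]$. Repeat the following \emph{generation} while an open set remains.
\begin{itemize}
\item Step 1: For each power of two $p$, list in order the open sets $O_1,\dots,O_G$ whose sizes lie in $[p,2p)$. Run Subroutine~1 with $Q=[G]\times P$ and $s=\nu/\sqrt p$, where $f(g,\cdot)$ is the average of the rows in $O_g$. Let $\omega_g=\omega(g,\cdot)$, and let $K_g$ be the $d\times d$ diagonal block of $K$ indexed by $\{g\}\times P$.
\item Step 2: For each such set $O=O_g$, start with $U=O$ and no marks. Apply $\omega_g$ and all $w_{ij}$ with $i,j\in O$. Then, $\lceil C_2\Lambda^5\rceil$ times in succession, run Subroutine~2 on the current $U$ and the matrix $K_g/(2J)$, and apply its output.
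\item Step 3: Replace $O$ by its low, unmarked and high rows, in this order. Close the unmarked set, and any set with at most one row. Order each newly closed set arbitrarily.
\end{itemize}
Return the resulting ranking. If a weight vector has a negative entry, a row receives both marks, or the batches run out, return the identity instead.

\medskip
Step~2 of Subroutine~1 is a maximum flow problem on $O(nd)$ vertices, so the algorithm runs in time polynomial in $n$, $d$ and $N$. It does not need to know $\psi_k(P)$.

\begin{theorem}\label{thm:upper}
For every $P$ and every $M^*\in\Cr(P)$, with probability at least $1-(ndN)^{-2}$, the output of Algorithm~1 satisfies both
\[
\cF(M^*,\pihat)\le C\Lambda^C\bigg[\frac nN+\sqrt{\frac nN\,\psi_n(P)}\bigg]
\qquad\text{and}\qquad
\cR(M^*,\pihat)\le C\Lambda^C\sqrt{\frac nN\,\psi_1(P)} .
\]
\end{theorem}

In particular, there is no conflict between the two metrics: a single ranking is nearly optimal in both.

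\section{Discussion}\label{sec:disc}

Partial knowledge of the column order helps ranking exactly to the extent that it helps regression, with the gain in the exponent halved. Two questions remain.

First, we have not optimized the logarithmic factors in Theorem~\ref{thm:upper}. Corollary~\ref{cor:mpw}(a) shows that at least $\sqrt{\log n}$ can be necessary, but we do not know whether Theorem~\ref{thm:lower} is tight up to constants for every order.

Second, the max-row-norm law holds for both of our classes, whereas the Frobenius law is proved only for $\Cr(P)$. The same formula cannot hold for $\Crc(P)$. For an antichain with $d=n$ and $N=n^2$, it gives $n^{-5/6}$, while least squares exploits the hidden column order and reaches $n^{-1}$ up to logarithmic factors~\cite{MPW20}. Our results do not address whether that rate is attainable in polynomial time.

\appendix
\section{Proofs of main results}\label{sec:proofs}

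We begin with three lemmas, and then prove the results in the order in which they were stated, leaving the corollaries and examples to the end.

\subsection{Preliminary lemmas}

The first lemma turns a system into a family of matrices. Call a block $B$ \emph{convex} if $x\preceq z\preceq y$ and $x,y\in B$ imply $z\in B$. Replacing every block by the set of all such $z$ preserves condition (ii), by transitivity, and hence also disjointness. So we may always assume that the blocks are convex.

\begin{lemma}\label{lem:pert}
For a system with convex blocks, there is a function $\theta$ on $[G]\times P$, with values in $\frac14+\frac1{2L}\mathbb{Z}$, such that $\theta+\sum_Ba_B\one_B$ is isotonic and takes values in $[\frac14,\frac34]$ for all choices of $a_B\in[0,\frac1{2L}]$.
\end{lemma}

The other two lemmas involve a looser notion than a system. A \emph{layering} in a partial order $Q$ is a nonempty set $S\subseteq Q$ with an isotonic map $\varphi:S\to[L]$. For $x,y\in S$, write $x\trianglelefteq y$ if $x\preceq y$ and $\varphi(x)=\varphi(y)$. The layering is \emph{$D$-sparse} if at most $D|S|$ pairs satisfy $x\trianglelefteq y$, counting those with $x=y$. Define
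\[
\Gamma(Q,s)=\sup\ |S|\min\{1/L^2,\ s^2/D\},
\]
where the supremum is over all $L$, $D$ and $D$-sparse layerings. Directly from the definition,
\begin{equation}\label{eq:scale}
\Gamma(Q,s)\ge1\wedge s^2,\qquad \Gamma(Q,as)\le a^2\,\Gamma(Q,s)\quad\text{for }a\ge1 .
\end{equation}

\begin{lemma}\label{lem:iso}
For $k\in\{1,n\}$, we have $\Gamma([k]\times P,\sigma)\lesssim\Lambda^4\Psi_k$.
\end{lemma}

Call a median estimate \emph{accurate} if its error is at most twice the standard deviation of the functional on one batch. By the inequalities of Chebyshev and Hoeffding, conditionally on the past, an estimate is inaccurate with probability at most $(ndN)^{-C_1/4}$. Our procedures compute at most $(ndN)^C$ estimates. For large $C_1$, the event $\mathcal{E}$ that all of them are accurate therefore has probability at least $1-(ndN)^{-3}$.

\begin{lemma}\label{lem:band}
Let $|Q|\le nd$ and $s^2\ge1/N$. The matrix $K$ returned by Subroutine~1 is nonnegative, with $\|K\|_{\mathrm{op}}\le2J$. If $f$ is isotonic, then on the event $\mathcal{E}$:

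\noindent(a) $\flo\le f\le\fup$ and $\|\omega\|^2\lesssim\Lambda\,\Gamma(Q,s)$.

\noindent(b) For each $x$, either $K(x,\cdot)=0$ and $\fup(x)=1$, or $K(x,\cdot)$ is a probability vector supported on $\{y:y\succeq x\}$ with $(Kf)(x)+s\|K(x,\cdot)\|\le\fup(x)$. In both cases, $s\|K(x,\cdot)\|\le\omega(x)$.
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:pert}}
On a block $B$, put $\theta=\frac14+\frac{\ell(B)-1}{2L}$. At a point $z$ outside all blocks, put $\theta(z)=\frac14+\frac{j}{2L}$, where $j$ is the largest level of a block with an element below $z$, or $j=0$ if there is no such block. The perturbed function then takes values in $[\frac14,\frac34]$.

Let $x\preceq y$. If both points lie in blocks, monotonicity is trivial or follows from (ii). If $y$ lies in no block, it follows from the definition of $\theta(y)$. Finally, suppose that $y\in B'$ and that $x$ lies in no block. By convexity, a block $B$ with an element below $x$ differs from $B'$. Hence $\ell(B)\le\ell(B')-1$, and so $\theta(x)\le\theta(y)$.\qed

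\subsubsection{Proof of Lemma~\ref{lem:iso}}
Fix a $D$-sparse layering $(S,\varphi)$ in $[k]\times P$. We cut a large part of $S$ into pieces that do not interact, and then flatten each piece into one group of rows.

\paragraph{Isolation}
Discard every $y$ for which more than $2D$ elements satisfy $x\trianglelefteq y$. The remaining set $S_0$ has at least $|S|/2$ elements. Choose $j$ uniformly from $[J]$, and put each element of $S_0$ into a set $\cT$ independently with probability $2^{-j}$. For $x\in S_0$, let $n_x=|\{y\in S_0:x\trianglelefteq y\}|\in[1,nd]$. If $2^{j-1}\le n_x<2^j$, then exactly one $t\in\cT$ satisfies $x\trianglelefteq t$ with probability
\[
n_x2^{-j}(1-2^{-j})^{n_x-1}\ge\frac1{2e}.
\]
We may therefore fix $\cT$ so that the set $S_1$ of elements $x\in S_0$ with exactly one such $t$, denoted $t(x)$, has $|S_1|\gtrsim|S|/\Lambda$.

\paragraph{Flattening}
For $t\in\cT$ and a column $u\in P$, the \emph{fiber} of $(t,u)$ is the set of points $x\in S_1$ in column $u$ with $t(x)=t$. The fibers partition $S_1$. Choose a power of two $a$ such that the fibers with sizes in $[a,2a)$ cover at least $c|S_1|/\Lambda$ points, and let $W_t$ be the set of columns $u$ for which the fiber of $(t,u)$ has such a size. Since $\cT\subseteq S_0$,
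\begin{equation}\label{eq:fib}
a|W_t|\le2D,\qquad\sum_ta|W_t|\gtrsim|S|/\Lambda^2 .
\end{equation}
For $t=(i_t,u_t)$ with $W_t\ne\varnothing$, we have $i_t\ge a$. Put $g_t=\lfloor i_t/a\rfloor\in[1,k/a]$, and give the block $B_t=\{g_t\}\times W_t$ the level $\varphi(t)$.

We check condition (ii). Suppose that $t\ne t'$, $g_t\le g_{t'}$, $u\in W_t$, $u'\in W_{t'}$ and $u\preceq u'$. The lowest point $x=(i,u)$ of the fiber of $(t,u)$ has $i\le i_t-a+1\le ag_t$. Therefore
\[
x\preceq(ag_t,u)\preceq(ag_{t'},u')\preceq t',
\]
and so $\varphi(t)=\varphi(x)\le\varphi(t')$. Equality would give $x\trianglelefteq t'$, contradicting $x\in S_1$. This proves (ii), which also implies that the blocks are disjoint.

\paragraph{Equalization}
By the pigeonhole principle, we may keep only the blocks with sizes in some range $[b,2b)$, and then only the indices $g$ whose number of remaining blocks lies in some range $[m,2m)$. Each step reduces the sum in~\eqref{eq:fib} by a factor $O(\Lambda)$. Keep $m$ blocks for each of the $G$ remaining indices, and renumber these indices in order. This gives a $(G,m,b,L)$-system with $aG\le k$, $ab\le2D$ and $abmG\gtrsim|S|/\Lambda^4$. Its value is at least
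\[
Gm\min\Big\{\sigma^2,\frac{ab}{L^2}\Big\}\ge abmG\,\min\Big\{\frac{\sigma^2}{2D},\frac1{L^2}\Big\}\gtrsim\frac{|S|}{\Lambda^4}\min\Big\{\frac{\sigma^2}{D},\frac1{L^2}\Big\},
\]
which proves the lemma.\qed

\subsubsection{Proof of Lemma~\ref{lem:band}}
The row sums of $K$ are at most one. The rows written in one pass add at most $2$ to each column sum, and there are at most $J^2$ passes. The Schur test gives $\|K\|_{\mathrm{op}}^2\le2J^2$.

Each row of $K^\pm$ is a probability vector with entries at most $2/D$. Hence $s\|K^\pm(x,\cdot)\|\le\sqrt2\,h/64$, and an accurate estimate errs by at most $3h/64$. Since $K^-f\le f\le K^+f$ wherever these are defined, every update preserves both $\flo\le f\le\fup$ and the alternative in part (b). The last claim of (b) then follows from $(Kf)(x)\ge f(x)\ge\flo(x)$ for nonzero rows.

It remains to bound $\omega$. We show by induction that when scale $h$ begins, every element that is not retired has width at most $h$. Given this, the function $\tilde f=f-(a-1)h$ takes values in $[0,2h]$ on the layer $\cA_a$. Consider one pass with $\cA\ne\varnothing$.

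\paragraph{Case 1: $\delta<|\cA|/136$} We have
\[
\sum_{x,y}F(x,y)\big(f(y)-f(x)\big)=\sum_{y\in\cA}\big(F_{\mathrm{in}}(y)-F_{\mathrm{out}}(y)\big)\tilde f(y)\le2h\sum_{y\in\cA}\big(1-F_{\mathrm{out}}(y)\big)=2h\delta ,
\]
and all terms on the left are nonnegative. At most $2\delta$ elements of $\cA$ have $F_{\mathrm{out}}(x)<\frac12$. Any other element with $(K^+f)(x)-f(x)>h/8$ contributes more than $h/16$ to the left side, so there are at most $32\delta$ of these. The same counts apply to $K^-$. Thus all but $68\delta<|\cA|/2$ elements of $\cA$ end the pass with width at most $2(h/8+3h/64+5h/64)=h/2$.

Widths never increase, so within $J$ passes the set $\cA$ is either empty or retired. This proves the induction step.

\paragraph{Case 2: $\delta\ge|\cA|/136$} For $E,E'\subseteq\cA$, let $\#(E,E')$ count the pairs $x\preceq y$ in a common layer with $x\in E$ and $y\in E'$. The problem in Step~2 is a flow problem on two copies of $\cA$, with capacity one on the source and sink edges and capacity $1/D$ on the middle edges. By the max-flow min-cut theorem, there are sets $E,E'$ with
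\[
|\cA|-\delta=|\cA\setminus E|+|\cA\setminus E'|+\#(E,E')/D .
\]
For $S=E\cap E'$, this gives $\delta\le|S|-\#(S,S)/D$. Since $\flo$ is isotonic, the layer index makes $S$ a $D$-sparse layering with $L=1/h$ and $|S|\ge\delta$. Therefore $\Gamma(Q,s)\ge\delta h^2/64^2$, and the retired elements contribute at most $|\cA|h^2\lesssim\Gamma(Q,s)$ to $\|\omega\|^2$.

\medskip
Case~2 occurs at most once per scale. The elements that are never retired contribute at most $|Q|4^{-J}\le1/N\le\Gamma(Q,s)$, by~\eqref{eq:scale}. Summing over the $J$ scales proves (a).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that $j$ entries are each raised by $h$, with all means staying in $[\frac14,\frac34]$. For a single Gaussian or Bernoulli observation, the $\chi^2$ divergence is at most $6h^2$. Averaging over the Poisson counts shows that the likelihood ratio $\LR$ satisfies
\begin{equation}\label{eq:chi}
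\EE_0\LR^2\le\exp(6jh^2/\sigma^2),
\end{equation}
where $\EE_0$ refers to the means before they are raised. Given a system and a number $0<\gamma\le b/(4\sigma^2L^2)$, define the heights
\begin{equation}\label{eq:height}
h_B=\sigma\sqrt{\gamma/|B|}\le\frac1{2L},\qquad\text{so that}\qquad\|h_B\one_B\|^2=\gamma\sigma^2 .
\end{equation}
Put $C_0=2\cdot10^4$. We use two elementary facts. First, $e^{6\gamma}-1\le8\gamma$ for $\gamma\le1/12$. Second, by Chebyshev's inequality, a binomial variable with mean at least $40$ lies between $1/2$ and $3/2$ times its mean with probability at least $0.9$.

\subsubsection{Proof of the Frobenius bound}
We must bound $nd\,\EE\,\cF$ from below by $c(n\sigma^2+\sigma\sqrt{n\Psi_n})$.

Our priors arrange rows in disjoint pairs. In each pair, an independent fair coin decides which row is the \emph{lower} one, equal to some $v^-$, and which is the \emph{upper} one, equal to some $v^+\ge v^-$. Every row of the matrix will be either at most $v^-$ or at least $v^+$. Suppose that $\pihat$ \emph{reverses} the pair, placing the upper row in position $r$ and the lower row in position $r'>r$. Then either $M^*_{(r)}\le v^-$ or $M^*_{(r')}\ge M^*_{(r)}\ge v^+$. In both cases, the pair contributes at least $\|v^+-v^-\|^2$ to $nd\,\cF$.

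Fix a pair and condition on all other coins. Let $\PP_1$ and $\PP_2$ be the laws of the data under the two values of its coin, and let $\PP_\varnothing$ be the law when both of its rows equal $v^-$. If
\begin{equation}\label{eq:goal}
\chi^2(\PP_j\,\|\,\PP_\varnothing)\le0.02\qquad\text{for }j=1,2,
\end{equation}
then the total variation distance between $\PP_1$ and $\PP_2$ is at most $\sqrt{0.02}$, and the pair is reversed with probability at least $0.4$.

\paragraph{The parametric term}
Use $\lfloor n/2\rfloor$ pairs with $v^-\equiv\frac12$ and $v^+\equiv\frac12+\sigma/(20\sqrt d)$, and set any remaining row to $\frac34$. Then~\eqref{eq:chi} implies~\eqref{eq:goal}, and so $nd\,\EE\,\cF\gtrsim n\sigma^2$.

\paragraph{The square-root term}
Take a system of value $\Psi_n$. Deleting copies of $P$ if necessary, we may assume that $G\le n/2$ and that the value is at least $\Psi_n/3$. Put
\[
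p=2\Big\lfloor\frac n{2G}\Big\rfloor\in\Big[\frac n{2G},\frac nG\Big],\qquad
\gamma=\min\Big\{\frac1{6p},\frac b{4\sigma^2L^2}\Big\}\le\frac1{12}.
\]
Then $n\sigma^2m\gamma\ge\Psi_n/18$, so it suffices to prove the lower bound $c\,n\sigma^2\sqrt{m\gamma}$. If $m\gamma<C_0$, the parametric term already does so. Otherwise, put $\varepsilon=1/(40\sqrt{m\gamma})$, so that $\varepsilon\le\frac12$ and $\varepsilon m\ge40$.

Draw independent Bernoulli$(\varepsilon)$ variables $\xi_B$. For each $g\in[G]$, form a group of $p/2$ pairs with
\[
v_g^-=\theta(g,\cdot),\qquad v_g^+=\Big(\theta+\sum_B\xi_Bh_B\one_B\Big)(g,\cdot),
\]
and set the remaining rows to $\frac34$. Lemma~\ref{lem:pert}, applied with perturbations only in copy $g$, shows that these rows are isotonic on $P$ and that $v_g^-\le v_g^+\le v_{g+1}^-$. Hence $M^*\in\Cr(P)$.

We verify~\eqref{eq:goal} for a pair in group $g$. Under $\PP_j$ and under $\PP_\varnothing$, the data on different blocks are independent, and the two laws differ only on the $m$ blocks of this group. Fix one such block $B$. Let $\LR$ be the likelihood ratio for raising the upper row of our pair by $h_B$ on $B$. Let $\LR'$ be the corresponding ratio for the other $p/2-1$ upper rows together. The block contributes to $d\PP_j/d\PP_\varnothing$ the factor
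\[
\frac{1-\varepsilon+\varepsilon\LR'\LR}{1-\varepsilon+\varepsilon\LR'}=1+\alpha\,(\LR-1),
\qquad\text{where }\alpha=\frac{\varepsilon\LR'}{1-\varepsilon+\varepsilon\LR'} .
\]
Under $\PP_\varnothing$, the variables $\alpha$ and $\LR$ are independent. By~\eqref{eq:chi}, the variable $\LR$ has mean one and variance at most $8\gamma$, and
\[
\EE_\varnothing\alpha^2=\EE_0\frac{(\varepsilon\LR')^2}{1-\varepsilon+\varepsilon\LR'}\le2\varepsilon^2e^{3p\gamma}\le2\sqrt e\,\varepsilon^2 .
\]
Thus $\chi^2(\PP_j\,\|\,\PP_\varnothing)\le\exp(27m\varepsilon^2\gamma)-1\le0.02$, as required.

With probability at least $0.4-0.1$, the pair is reversed and at least $\varepsilon m/2$ blocks of its group are raised. It then contributes at least $\varepsilon m\gamma\sigma^2/2=\sigma^2\sqrt{m\gamma}/80$. There are $Gp/2\ge n/4$ pairs, which proves~\eqref{eq:lowF}.\qed

\subsubsection{Proof of the max-row-norm bound}\label{sec:pfR}
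Let one uniformly chosen row $I$ equal a possibly random vector $v^+\ge v^-$, and let all other rows equal the fixed vector $v^-$. Let $\LR_i$ be the likelihood ratio of the data given $I=i$, relative to the law $\PP_0$ under which every row is $v^-$. If $\EE_0\LR_i^2\le n^{1/4}$, then two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:top}
\Pr\{\pihat(n)=I\}=\frac1n\sum_i\EE_0\big[\LR_i\one\{\pihat(n)=i\}\big]\le\frac{n^{1/8}}n\sum_i\sqrt{\PP_0\{\pihat(n)=i\}}\le n^{-3/8}<0.8 .
\end{equation}
Whenever $\pihat(n)\ne I$, we have $d\,\cR\ge\|v^+-v^-\|^2$.

First take $v^-\equiv\frac12$ and $v^+\equiv\frac12+h$, with $h^2=\min\{\sigma^2\log n/(24d),\,1/16\}$. By~\eqref{eq:chi} and~\eqref{eq:top},
\begin{equation}\label{eq:parR}
\sup_{\Crc(P)}d\,\EE\,\cR\gtrsim d\wedge\sigma^2\log n .
\end{equation}

Next take a system with $G=1$ and value $\Psi_1$. Put $\gamma=\min\{1/12,\,b/(4\sigma^2L^2)\}$, so that $\sigma^2m\gamma\ge\Psi_1/12$. It suffices to bound $d\,\EE\,\cR$ from below by $c\,(d\wedge\sigma^2\sqrt{m\gamma\log n})$. If $m\gamma<C_0\log n$, this follows from~\eqref{eq:parR}. Otherwise, put $\varepsilon=\sqrt{\log n/(32m\gamma)}$, so that $\varepsilon\le\frac12$ and $\varepsilon m\ge40$. Let $v^-=\theta$ and $v^+=\theta+\sum_B\xi_Bh_B\one_B$, with independent Bernoulli$(\varepsilon)$ variables $\xi_B$.

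If $v^-_x<v^-_y$, then $v^+_x\le v^-_x+\frac1{2L}\le v^-_y\le v_y^+$. Any two columns are therefore comparable, and $M^*\in\Crc(P)$. Moreover,
\begin{equation}\label{eq:mix}
\EE_0\LR_i^2\le\big(1+\varepsilon^2(e^{6\gamma}-1)\big)^m\le\exp(8m\varepsilon^2\gamma),
\end{equation}
and the right side equals $n^{1/4}$. With probability at least $0.2-0.1$, we have both $\pihat(n)\ne I$ and $\|v^+-v^-\|^2\ge\varepsilon m\gamma\sigma^2/2\gtrsim\sigma^2\sqrt{m\gamma\log n}$. This proves~\eqref{eq:lowR}.\qed

\subsection{Proof of Proposition~\ref{prop:est}}
Take a system of value $\Psi_k$, and put $p=\lfloor k/G\rfloor$ and $\gamma=\min\{1/(6p),\,b/(4\sigma^2L^2)\}$. For $\xi\in\{0,1\}^{Gm}$, repeat each row of $\theta+\sum_B\xi_Bh_B\one_B$ exactly $p$ times, and fill the remaining rows with $\frac34$. These matrices lie in $\mathbb{C}_k(P)$, and their squared distances are $p\gamma\sigma^2$ times the Hamming distances of their indices. By~\eqref{eq:chi}, neighboring indices give laws within total variation distance $\frac12\sqrt{e-1}<\frac23$. Assouad's lemma~\cite{Tsy09} then gives $kd\,\Est_k(P)\gtrsim Gmp\gamma\sigma^2\ge\Psi_k/8$.

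Conversely, run Subroutine~1 with $Q=[k]\times P$ and $s=\nu$, and return $\flo\wedge1$. On $\mathcal{E}$, Lemma~\ref{lem:band}, inequality~\eqref{eq:scale} and Lemma~\ref{lem:iso} bound its squared error by
\begin{equation}\label{eq:chain}
C\Lambda\,\Gamma([k]\times P,\nu)\lesssim\Lambda T\,\Gamma([k]\times P,\sigma)\lesssim\Lambda^{12}\Psi_k .
\end{equation}
The complement of $\mathcal{E}$ adds at most $nd\,(ndN)^{-3}\le\sigma^2\le\Psi_k$ to the expected squared error.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Write $M=M^*$. For a set $U$ of rows, let $A_U$ be the submatrix $M_U$ with its average row subtracted from every row, and put $V(U)=\|A_U\|_F^2$. Note that $V(U')\le V(U)$ when $U'\subseteq U$. The following lemma is proved in Section~\ref{sec:power}.

\begin{lemma}\label{lem:power}
Fix a set $U$ of $q$ rows and a nonnegative matrix $K$ with $\|K\|_{\mathrm{op}}\le1$, and put $\At=A_UK^\top$. Suppose that $\|\At\|_F^2\ge C_3\Lambda^2\nu^2(q+\sqrt q\,\|K\|_F)$ for a sufficiently large absolute constant $C_3$. Then, with probability at least $0.1$, the output $w$ of Subroutine~2 has the following property. If $U'\subseteq U$ and $|\langle w,M_i-M_j\rangle|\le32\nu\|w\|$ for all $i,j\in U'$, then
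\[
V(U')\le V(U)-c\,\|\At\|_F^2/\Lambda^2 .
\]
\end{lemma}

Call a run of Subroutine~2 \emph{successful} if the hypothesis of the lemma fails or its conclusion holds. Given the past, each run is successful with probability at least $0.1$. By the Azuma--Hoeffding inequality and a union bound, for large $C_2$, every open set has at least $C_2\Lambda^5/20$ successful runs, except with probability $(ndN)^{-3}$. We work on the intersection of this event with $\mathcal{E}$.

\subsubsection{Structure of one generation}
Fix a true order of the rows, breaking ties arbitrarily. Consider an open set $O$, and let $i_*$ be its $\lceil|O|/2\rceil$-th row in this order. For $w\ge0$, the score $\langle w,M_i\rangle$ is nondecreasing along the order. Each score is estimated within $2\nu\|w\|$, and hence so is each order statistic of the scores. The centered estimate for row $i$ is therefore within $4\nu\|w\|$ of $\langle w,M_i-M_{i_*}\rangle$. This has three consequences.

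First, low rows precede $i_*$ and high rows follow it. By induction, the open sets are always correctly ordered among themselves, so the functions $f$ in Step~1 are isotonic. The sizes of the open sets at least halve in each generation, so there are $O(\Lambda)$ generations. Each generation uses $O(\Lambda^6)$ batches per row, so $T$ batches suffice.

Second, for every vector $w$ applied so far,
\begin{equation}\label{eq:close}
|\langle w,M_i-M_j\rangle|\le32\nu\|w\|\qquad\text{for all }i,j\in U .
\end{equation}

Third, let $I$ be the set of rows $i\in O$ with $|\langle w,M_i-M_{i_*}\rangle|\le8\nu\|w\|$ for every applied $w$. Then $I$ is an interval of $O$ in the true order. It contains $i_*$ and all unmarked rows, and it is contained in the final set $U$, which we denote by $U_O$.

Let $M^{[j]}$ be the matrix arranged according to the partition after $j$ generations, with each open set in its true order. Then $M^{[0]}$ is the sorted matrix, and the last of these matrices is arranged according to $\pihat$. The rows of $O$ before $I$ are all low and those after $I$ are all high, so they keep their positions. A generation thus only permutes rows within the sets $I$. Consequently,
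\begin{equation}\label{eq:move}
\|M^{[j]}-M^{[j-1]}\|_F^2\le4\sum_OV(U_O),\qquad
\max_r\|M^{[j]}_r-M^{[j-1]}_r\|\le\max_O\max_{i,i'\in U_O}\|M_i-M_{i'}\| ,
\end{equation}
where $O$ ranges over the open sets of generation $j$. By the triangle inequality over the $O(\Lambda)$ generations, it suffices to bound the two right sides.

\subsubsection{The max-row-norm error}
Let $i,j\in U_O$ and $\Delta=|M_i-M_j|$. By Lemma~\ref{lem:band}(a),
\[
\Delta\le w_{ij}\le\Delta+(\fup_i-\flo_i)+(\fup_j-\flo_j).
\]
The entries of $M_i-M_j$ have a common sign, so~\eqref{eq:close} and~\eqref{eq:chain} give
\[
\|\Delta\|^2\le\langle w_{ij},\Delta\rangle\le32\nu\big(\|\Delta\|+C\Lambda^6\sqrt{\Psi_1}\big).
\]
Hence $\|\Delta\|^2\lesssim\nu^2+\Lambda^6\nu\sqrt{\Psi_1}\lesssim\Lambda^C\sigma\sqrt{\Psi_1}$, where we used $\Psi_1\ge\sigma^2$. Dividing by $d$ gives the claimed bound on $\cR$.

\subsubsection{The Frobenius error}
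Fix a size class $p$ and a set $O=O_g$. We first show that, once $\omega_g$ has been applied, smoothing by $K_g$ retains the variance of the current set $U$ up to a small error:
\begin{equation}\label{eq:key}
V(U)\le\|A_UK_g^\top\|_F^2+128\,p\nu\|\omega_g\| .
\end{equation}
For $x\in P$, put $z(x)=1$ if row $(g,x)$ of $K$ vanishes, and otherwise put
\[
z(x)=\sum_{g'>g}\sum_yK\big((g,x),(g',y)\big)f(g',y).
\]
For $i\in O$, let $R_i=K_gM_i+z-M_i$. By Lemma~\ref{lem:band}(b), entry $x$ of $K_gM_i+z$ is either one, or a convex combination of numbers $M_{iy}$ and $f(g',y)$ with $y\succeq x$ and $g'>g$. Each of these is at least $M_{ix}$, so $R_i\ge0$. The average of $R_i(x)$ over $i\in O$ is either $1-f(g,x)$ or $(Kf-f)(g,x)$, and is thus at most $\omega_g(x)$. It follows that $\sum_{i\in U}R_i\le2p\,\omega_g$.

Let $\Delta$ be the difference between the largest and the smallest row of $U$. The rows $A_i$ of $A_U$ sum to zero and satisfy $|A_i|\le\Delta$. Therefore
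\[
V(U)=\sum_{i\in U}\langle A_i,M_i\rangle=\sum_{i\in U}\langle A_i,K_gA_i\rangle-\sum_{i\in U}\langle A_i,R_i\rangle
\le\tfrac12V(U)+\tfrac12\|A_UK_g^\top\|_F^2+2p\langle\Delta,\omega_g\rangle .
\]
Together with~\eqref{eq:close} for $w=\omega_g$, this proves~\eqref{eq:key}.

Put $\Upsilon_g=p\nu^2+p\nu\|\omega_g\|$. Lemma~\ref{lem:band}(b) gives $\|K_g\|_F\le\sqrt p\,\|\omega_g\|/\nu$. Since $q=|U|\le2p$, we have $\nu^2(q+\sqrt q\,\|K_g\|_F)\le2\Upsilon_g$. Suppose that $V(U)\ge C\Lambda^4\Upsilon_g$ for a large constant $C$. By~\eqref{eq:key}, the matrix $\At=A_UK_g^\top/(2J)$ then satisfies $\|\At\|_F^2\ge V(U)/(8J^2)$, and the hypothesis of Lemma~\ref{lem:power} holds. In view of~\eqref{eq:close}, a successful run then multiplies $V(U)$ by at most $1-c/\Lambda^4$. Initially $V(U)\le nd$, while $\Upsilon_g\ge1/N$. For large $C_2$, we conclude that
\[
V(U_O)\lesssim\Lambda^4\Upsilon_g .
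\]

We now sum over $g$. Since $Gp\le n$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:band}(a) give
\[
\sum_g\Upsilon_g\le n\nu^2+\nu\sqrt{np\|\omega\|^2}\lesssim n\nu^2+\nu\sqrt{n\Lambda\,p\,\Gamma([G]\times P,\nu/\sqrt p)} .
\]
Replace each point $(g,x)$ of a $D$-sparse layering in $[G]\times P$ by the $p$ points $(i,x)$ with $(g-1)p<i\le gp$. The result is a $pD$-sparse layering in $[n]\times P$ that is $p$ times larger. Hence $p\,\Gamma([G]\times P,\nu/\sqrt p)\le\Gamma([n]\times P,\nu)$. Using~\eqref{eq:chain} and summing over the $O(\Lambda)$ size classes, we obtain
\[
\sum_OV(U_O)\lesssim\Lambda^C\big(n\sigma^2+\sigma\sqrt{n\Psi_n}\big).
\]
Substituting into~\eqref{eq:move} and dividing by $nd$ completes the proof.\qed

\subsubsection{Proof of Lemma~\ref{lem:power}}\label{sec:power}
Put $\beta=\|\At\|_{\mathrm{op}}$, $\phi=\|K\|_F$ and $\rho=2(1+\log_2n)$, so that $\rho\ge2t$.

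\paragraph{Stable rank}
Since $K\ge0$, every column of $\At$ is nondecreasing along the true order. Let $a_j$ be the unit vector proportional to the indicator of the top $2^j$ rows. For a column $u$ and $2^j\le i<2^{j+1}$, the $i$-th largest entry of $u$ is at most $2^{-j/2}\langle a_j,u\rangle$. The squares of the positive entries of $u$ therefore sum to at most $\sum_j\langle a_j,u\rangle^2$. Treating the negative entries in the same way and summing over columns gives
\begin{equation}\label{eq:rank}
\|\At\|_F^2\le\rho\beta^2 .
\end{equation}
The hypothesis of the lemma thus ensures that
\[
\eta:=q\,(2\nu^2\beta^2+\nu^4\phi^2)/\beta^4\le c_1/\rho ,
\]
where $c_1$ can be made as small as we wish by increasing $C_3$.

\paragraph{Power iteration}
Each matrix $X_j$ has the form $X=\At+Z$, with $Z=H(Y_U-M_U)K^\top$. For fixed vectors $v$ and $z$, independence of the entries of $Y$ gives $\EE(v^\top Zz)^2\le\nu^2\|v\|^2\|K^\top z\|^2$. In particular,
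\begin{equation}\label{eq:mom}
\EE(v^\top Zz)^2\le\nu^2\|v\|^2\|z\|^2,\qquad\EE\|X^\top v\|^2\le(\beta^2+\nu^2\phi^2)\|v\|^2 .
\end{equation}
For an independent copy $X'=\At+Z'$, we have $X'X^\top v-\At\At^\top v=\At Z^\top v+Z'X^\top v$. The two terms are centered and uncorrelated. By~\eqref{eq:mom}, their sum has variance at most $(\eta/q)\beta^4\|v\|^2$ in every unit direction.

Divide $v_j$ by $\beta^{2j}$, which only rescales $w$, and put $\Sigma=\At\At^\top/\beta^2$. Then $v_j=\Sigma v_{j-1}+\zeta_j$, where the $\zeta_j$ are martingale differences with conditional covariance at most $(\eta/q)\|v_{j-1}\|^2I$. Let $m_j=\EE\|v_j\|^2$. Since $m_0=q$ and $m_j\le(1+\eta)m_{j-1}$, we have $m_j\le2q$ for $j\le t$. By~\eqref{eq:rank}, every positive power of $\Sigma$ has trace at most $\rho$. The expansion $v_j=\Sigma^jv_0+\sum_{i\le j}\Sigma^{j-i}\zeta_i$ therefore yields
\[
m_j\le\rho+2\eta t\rho+\eta\,m_{j-1}\le2\rho+m_{j-1}/2\qquad\text{for }j\in[t].
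\]
Hence $m_t\le4\rho+2^{-t}q\le5\rho$.

Let $a$ be a unit vector with $\Sigma a=a$. Then $\EE\langle a,v_t-v_0\rangle^2\le2\eta t\le c_1$, and $|\langle a,v_0\rangle|\ge1$ with probability at least $0.3$. By Markov's inequality, with probability at least $0.2$ we have both $|\langle a,v_t\rangle|\ge\frac12$ and $\|v_t\|^2\le100\rho$. On this event, the unit vector $v=v_t/\|v_t\|$ satisfies $\langle a,v\rangle^2\ge1/(400\rho)$.

\paragraph{Decrease in variance}
Condition on such a vector $v$. Put $y=\At\At^\top v$ and $z=X_{2t+1}^\top v$, so that $w$ is a positive multiple of $|K^\top z|$. By~\eqref{eq:mom} and Markov's inequality, with probability at least $\frac12$,
\[
q\nu^2\|z\|^2+\|\At z-y\|^2\le2\eta\beta^4 .
\]
Let $U'$ be as in the lemma. For $i,j\in U'$, the entries of $M_i-M_j$ have a common sign, and so
\[
|(\At z)_i-(\At z)_j|=|\langle K^\top z,M_i-M_j\rangle|\le\big|\big\langle|K^\top z|,M_i-M_j\big\rangle\big|\le32\nu\|z\| .
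\]
The centered sum of squares of $y$ over $U'$ is therefore at most $2048\,q\nu^2\|z\|^2+2\|\At z-y\|^2\le4096\,\eta\beta^4$. Over $U$, it equals $\|y\|^2\ge\beta^4/(400\rho)$, because the entries of $y$ sum to zero. For small $c_1$, the two sums differ by at least $\beta^4/(800\rho)$.

Finally, $y=A_Uu$, where $u=K^\top\At^\top v$ has norm at most $\beta$. Decompose $V$ along an orthonormal basis of $\mathbb{R}^d$ that contains $u/\|u\|$. No component increases when we pass from $U$ to $U'$, and the component along $u$ drops by at least $\beta^2/(800\rho)$. By~\eqref{eq:rank}, this is at least $\|\At\|_F^2/(800\rho^2)$.\qed

\subsection{Proofs of the corollaries}
Corollary~\ref{cor:law} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} and Proposition~\ref{prop:est}. Here we use that $\Crc(P)\subseteq\Cr(P)$, that $n/N\le\psi_1(P)\le1$, and that both errors are at most one on the failure event.

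For Corollary~\ref{cor:mpw}, note that $\sigma\ge1$. The points of an antichain of size $m$ form a $(1,m,1,1)$-system, and so $\psi_1(P)\ge m/d$. Part (a) is~\eqref{eq:lowR} with $P$ an antichain. For part (b), let $P$ have the given intervals as its tiers. Then $\psi_1(P)\ge\frac12\sqrt{n\log n/N}$, and~\eqref{eq:lowR} gives the stated bound over $\Crc(P)$. Sorting the columns within each tier maps any matrix in $\Crc(P)$ into $\Cr_{\Perm}$, and leaves the risk of an invariant ranking unchanged.\qed

\subsection{Calculations for the examples}\label{sec:examples}
Let $m'$ be the largest number of blocks on one level of a system. Elements of different blocks on the same level are incomparable. Since $Gm\le Lm'$, the value of the system is at most
\begin{equation}\label{eq:level}
m'\min\Big\{L\sigma^2,\frac{kb}{GL}\Big\}\le m'\min\Big\{\sigma\sqrt{\frac{kb}G},\frac{kb}G\Big\}.
\end{equation}

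\paragraph{Example 1}
Here $k=G=1$. If $m'\ge2$, the blocks on the fullest level lie in a single tier, so the value is at most $m'b\le d/\tau$. If $m'=1$, then $m\le L$ and $mb\le d$, so the value is at most $\min\{m\sigma^2,d/m^2\}\le d\,(n/N)^{2/3}$. Conversely, the points of one tier give the value $d/\tau$. Taking $m=L=\lfloor(N/n)^{1/3}\rfloor$ consecutive runs of length $\lfloor d/m\rfloor$ in a linear extension of $P$ gives a value of order $d\,(n/N)^{2/3}$.

\paragraph{Example 2}
Here $\sigma=1$ and $d=n$. Consider the $r$ maps on $[a]^r$ that delete one coordinate. By the Loomis--Whitney inequality~\cite{LW49}, the product of the sizes of the $r$ images of a set $W$ is at least $|W|^{r-1}$. For a block, the sum of these sizes is thus at least $rb^{1-1/r}$. Blocks on one level and in one copy of $P$ have disjoint images under each map, so $m'\le G(d/b)^{1-1/r}$. Blocks on one level also use disjoint columns, so $m'\le d/b$.

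With~\eqref{eq:level}, the first of these bounds gives $\Psi_1\le n^{1-1/r}$. For $r=2$, their geometric mean gives $m'\le\sqrt G\,(d/b)^{3/4}$, and hence $\Psi_n\le n^{5/4}$. For any order, a column meets at most $j=G\wedge L$ blocks. Thus $Gmb\le dj$, and $\Psi_n\le\max_jd\min\{j,n/j^2\}\le n^{4/3}$.

For the lower bounds, use blocks of size one, and let $|x|$ be the sum of the coordinates of $x$. Some level set of $|x|$ is an antichain with at least $d/(ra)$ points, so $\Psi_1\ge n^{1-1/r}/r$. For $r\ge3$, take $G=\lceil n^{1/3}\rceil\ge a$ and give every point $(g,x)$ the level $g+|x|\le(r+1)G$. The value is of order $n^{4/3}$. For $r=2$ and $a\ge16$, take $G=\lfloor a/4\rfloor$ and $L=\lfloor\sqrt a\rfloor$, and use points whose level $g+|x|-a$ lies in $[L]$. Each copy of $P$ contains at least $La/2$ such points, so the value is of order $a^{5/2}=n^{5/4}$.

\paragraph{Example 3}
We use the argument of Section~\ref{sec:pfR}, with a pattern of bumps like the one behind Theorem~3.2(b) of~\cite{MPW20}. Put $m=\lfloor\sqrt{N/n}\rfloor$. If $m<1600$, the constant rows used for~\eqref{eq:parR} suffice. Otherwise, let $v^-\equiv\frac12$, and fix $m$ disjoint intervals of length $b=\lfloor d/m\rfloor$. Form $v^+$ by raising each interval by $h=10^{-3}/\sqrt m$, independently with probability $\varepsilon=40/\sqrt m$. Then $\gamma=bh^2/\sigma^2$ lies between $\frac12\cdot10^{-6}$ and $4\cdot10^{-6}$, so~\eqref{eq:mix} gives $\EE_0\LR_i^2\le2^{1/4}$. With probability at least $0.9$, between $20\sqrt m$ and $60\sqrt m$ intervals are raised. The matrix then belongs to the class, and $\|v^+-v^-\|^2\gtrsim\sigma^2\sqrt m$. By~\eqref{eq:top}, the worst-case risk is at least $c\,\sigma^2\sqrt m/d\gtrsim(n/N)^{3/4}$.

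\end{document}
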